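# MULTIPLIER-PENALTY METHODS FOR QUASI-VARIATIONAL INEQUALITIES WITH NONCONICAL CONSTRAINTS: CONVERGENCE WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow (*Mathematical Programming 160, 2016, pp. 33–63*) proved that an accumulation point of the inexact multiplier-penalty method for quasi-variational inequalities is a KKT point if it satisfies the extended Mangasarian-Fromovitz constraint qualification. We show that, for the same algorithm, a large class of convex constraints needs no qualification. We call these constraints nonconical. They include all constraints $q(My+c(x))\le b(x)$ with $c,b$ continuous and $q$ convex and analytic on the whole space. a) We generalize Kanzow's theorem by requiring strict inequalities only for the remaining constraints. b) If all constraints are nonconical, an accumulation point is a solution if and only if its constraint set is nonempty. c) For constraints of the above form, we characterize the families of smooth convex functions $q$ with this property. d) For analytic $q$ and a nonempty compact set of individual constraints, we bound the residual of every iterate, with a sharp exponent in the penalty parameter.

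**Key Words:** Quasi-variational inequalities; Multiplier-penalty method; Augmented Lagrangian; Global convergence; Least constraint violation; Rate of convergence.

## 1 Introduction

Consider a mapping $F:\mathbb R^n\to\mathbb R^n$ and functions $g_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$, $i\in P\cup I$. The set $P=\{1,\dots,m\}$ indexes the parameterized constraints, which we collect in the vector $g^P(y,x)$. The set $I=\{m+1,\dots,m+l\}$ indexes the individual constraints $g_i(y,x)=g_i(y)$. Put
$$Y:=\{y\mid g_i(y)\le0\ (i\in I)\},\qquad K(x):=\{y\in Y\mid g^P(y,x)\le0\}.$$
The *quasi-variational inequality* (QVI) asks for a point $x$ with
$$x\in K(x),\qquad F(x)^T(y-x)\ge0\quad\forall y\in K(x).\tag{1}$$
We call $x$ *feasible* if $x\in K(x)$. Since $K(x)$ may be empty, we also use the set
$$K^\sharp(x):=\operatorname*{argmin}_{y\in Y}\|g^P(y,x)_+\|,$$
which equals $K(x)$ whenever $K(x)\neq\emptyset$, and the *least-violation QVI*
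$$x\in K^\sharp(x),\qquad F(x)^T(y-x)\ge0\quad\forall y\in K^\sharp(x).\tag{2}$$

Pang and Fukushima [16] proposed to solve (1) by penalizing $g^P$, which gives a sequence of variational inequalities (VIs) on $Y$. Kanzow [11] allowed inexact KKT points of these VIs and an adaptive penalty parameter. His main result [11, Thm. 3.2] says that an accumulation point satisfying the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) is a KKT point. At feasible accumulation points, the constant positive linear dependence condition (CPLD) suffices. He also asked whether an error bound alone is enough.

Later work followed two routes. The first weakens the constraint qualification. Bueno et al. [7, 8] use conditions of cone continuity type. For optimization problems, Andreani et al. [2] and Kanzow and Krüger [12] obtain bounded multipliers from an error bound or a Polyak-Łojasiewicz inequality. Such results cannot apply to problems without Lagrange multipliers.

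The second route is due to Kanzow and Steck. They show in [13] that accumulation points are stationary, in a suitable sense, for the constraint violation. For convex constraints, they show in [14] that accumulation points solve the QVI if $K$ is Mosco-continuous and nonempty there. This excludes feasible points that are limits of points with $K(x)=\emptyset$. Games with possibly empty constraint sets are studied through penalization in [17], where semicontinuity assumptions are used to recover equilibria.

Our analysis uses instead a property of the single constraint functions, which we call nonconicality. It requires neither the existence of multipliers nor the continuity of $K$. For the unchanged algorithm of [11], with tolerances tending to zero, we prove the following.

- EMFCQ has to be imposed only on the constraints that are not nonconical, along a direction leading to a point that satisfies the others (Theorem 3.5). This contains [11, Thm. 3.2].
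- If all constraints are nonconical, every accumulation point $x^*$ solves (2). Hence it solves (1) if and only if $K(x^*)\ne\emptyset$ (Theorem 3.6).
- For constraints $q(My+c(x))\le b(x)$, this holds for a family of smooth convex functions $q$, containing the affine ones, exactly when all its members are nonconical. The same condition decides whether an error bound for $K(x^*)$ suffices for convergence to KKT points (Theorem 3.8).
- If the functions $q$ are convex and analytic and $Y$ is nonempty and compact, the residual of (2) is $O(\rho^{-1/(2N-1)})$ in the penalty parameter $\rho$, up to terms controlled by the tolerance (Theorem 4.5). For polynomials of degree at most $p$ we have $N\le p^n$. The exponent is sharp (Example 4.7).

Several ideas come from elsewhere. Nonconicality is a version for functions of the locally nonconical sets of Akemann, Shell and Weaver [1]. The rigidity of convex analytic functions was used by Rockafellar [18] in duality theory, and by Bank et al. [3] to prove lower semicontinuity of constraint mappings on their domains. Proposition 3.4 uses the linearization of Martínez and Svaiter [15]. Least-violation limits are known for optimization problems [5, 9].

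Section 2 introduces nonconical constraints. Section 3 contains the algorithm and the convergence theorems, Section 4 the rate of convergence, and Section 5 some final remarks.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$, componentwise for vectors, and
$$h_i(x):=g_i(x,x),\qquad h^P(x):=g^P(x,x),\qquad a_i(x):=\nabla_yg_i(x,x).$$
The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

The following assumption holds throughout.

**Assumption 2.1** *The functions $F$, $g_i$ and $\nabla_yg_i$ are continuous.*

A feasible point $x^*$ is a *KKT point* if $-F(x^*)$ lies in the convex cone generated by the vectors $a_i(x^*)$ with $h_i(x^*)=0$. If all $g_i(\cdot,x^*)$ are convex, a KKT point solves (1). The *Guignard condition* says that this cone is the polar of the tangent cone to $K(x^*)$ at $x^*$. It is well known to follow from the *local error bound*
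$$\operatorname{dist}(y,K(x^*))\le C\max_i\,g_i(y,x^*)_+\quad\text{for all $y$ near }x^*.\tag{3}$$

**Definition 2.2**

(a) A convex $C^1$ function $q:\mathbb R^{n'}\to\mathbb R$ is *nonconical* if, whenever $q$ is constant on a segment $[z,z+d]$, we have $\nabla q(w)^Td\le0$ for all $w$ near $z$.

(b) The constraint $g_i$ is *nonconical at $x^*$* if $g_i(\cdot,x^*)$ is convex and, whenever it is constant on $[x^*,x^*+d]$, we have $a_i(x)^Td\le0$ for all $x$ near $x^*$.

(c) The constraint $g_i$ is *generated by $q$* if
$$g_i(y,x)=q(My+c(x))-b(x)\tag{4}$$
for a matrix $M$ and continuous functions $c,b$, which are constant if $i\in I$.

The form (4) covers moving sets, variable right-hand sides and jointly convex generalized Nash equilibrium problems. In the last case, $M$ is the projector onto the variables of one player and $c(x)=x-Mx$.

**Lemma 2.3** *A convex $C^1$ function $q:\mathbb R^{n'}\to\mathbb R$ is nonconical in each of the following cases:*

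*(i) $q$ is analytic on $\mathbb R^{n'}$;*

*(ii) $\mathbb R^{n'}$ is a finite union of full-dimensional polyhedra on each of which $q$ is a polynomial of degree at most two;*

*(iii) $q$ is strictly convex;*

*(iv) $n'=1$.*

*A constraint generated by a nonconical function is nonconical at every point.*

**Proof:** Let $q$ be constant on $[z,z+d]$ with $d\neq0$. This cannot happen in case (iii). In the other cases it suffices to find $t\ge0$ such that $\nabla q(\cdot)^Td$ vanishes near $z+td$. Indeed, convexity then gives $\nabla q(w)^Td\le\nabla q(w+td)^Td=0$ for $w$ near $z$. In case (iv), take $t=1/2$.

In case (i), $q$ is constant on the line $z+\mathbb Rd$. Thus $q(z)\ge q(w)+\nabla q(w)^T(z+td-w)$ for all $w$ and all $t\in\mathbb R$, and so
$$\nabla q(w)^Td=0\quad\forall w\in\mathbb R^{n'}.\tag{5}$$

In case (ii), choose $t\in(0,1)$ such that $z+td$ is not an endpoint of the intersection of this line with any of the polyhedra. Each polyhedron containing $z+td$ then contains a nondegenerate part of the segment. Its quadratic function is convex and constant on that part, so it satisfies (5). These polyhedra cover a neighbourhood of $z+td$.

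Finally, if the function (4) with $x=x^*$ is constant on $[x^*,x^*+d]$, then $q$ is constant on $[z,z+Md]$ for $z:=Mx^*+c(x^*)$. Hence $a_i(x)^Td=\nabla q(Mx+c(x))^TMd\le0$ for $x$ near $x^*$. □

**Lemma 2.4** *If $g_i$ is nonconical at $x^*$ and $g_i(y,x^*)\le h_i(x^*)$, then $a_i(x)^T(y-x^*)\le0$ for all $x$ near $x^*$.*

**Proof:** Convexity gives $a_i(x^*)^T(y-x^*)\le0$. A strict inequality persists by continuity. In the case of equality, convexity shows that $g_i(\cdot,x^*)$ is constant on $[x^*,y]$, and the definition applies. □

**Lemma 2.5** *Let all $g_i(\cdot,x)$ be convex and $K^\sharp(x)\ne\emptyset$. Then $s(x):=g^P(y,x)_+$ is the same vector for all $y\in K^\sharp(x)$, we have $K^\sharp(x)=\{y\in Y\mid g^P(y,x)\le s(x)\}$, and*
$$s(x)^T\big(g^P(y,x)_+-s(x)\big)\ge0\quad\forall y\in Y.\tag{6}$$

**Proof:** The set $\Sigma:=\{s\ge0\mid g^P(y,x)\le s\text{ for some }y\in Y\}$ is convex. A point $y\in Y$ belongs to $K^\sharp(x)$ exactly when $g^P(y,x)_+$ has least norm in $\Sigma$. The assertions follow from the uniqueness and the variational characterization of the least-norm element. □

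## 3 Algorithm and Convergence

We state the method in Section 3.1 and generalize Kanzow's theorem in Section 3.2. Section 3.3 removes all constraint qualifications for nonconical constraints, and Section 3.4 proves a converse.

### 3.1 Statement of Algorithm

The following is [11, Alg. 3.1]. We write $r_k:=\|\min\{-h^P(x^k),\lambda^k\}\|_\infty$.

**Algorithm 3.1**

(S.0) Choose $(x^0,\lambda^0,\mu^0)$, $u^{\max}\in\mathbb R^m_+$, $u^0\in[0,u^{\max}]$, $\tau\in(0,1)$, $\gamma>1$, $\rho_0>0$ and $\varepsilon_0\ge0$. Set $k:=0$.

(S.1) Stop if $x^k$ is a KKT point with multipliers $(\lambda^k,\mu^k)$.

(S.2) Let $F_k(x):=F(x)+\sum_{i\in P}(u_i^k+\rho_kh_i(x))_+\,a_i(x)$. Find $(x^{k+1},\mu^{k+1})$ such that
$$\Big\|F_k(x^{k+1})+\sum_{i\in I}\mu_i^{k+1}a_i(x^{k+1})\Big\|_\infty\le\varepsilon_k,$$
$$\mu_i^{k+1}\ge-\varepsilon_k,\qquad h_i(x^{k+1})\le\varepsilon_k,\qquad|\mu_i^{k+1}h_i(x^{k+1})|\le\varepsilon_k\qquad(i\in I).$$
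Set $\lambda^{k+1}:=(u^k+\rho_kh^P(x^{k+1}))_+$.

(S.3) Set $\rho_{k+1}:=\rho_k$ if $r_{k+1}\le\tau r_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

(S.4) Choose $u^{k+1}\in[0,u^{\max}]$ and $\varepsilon_{k+1}\in[0,\varepsilon_k]$. Increase $k$ by one and return to (S.1).

A *run* is an infinite sequence generated by the algorithm with $\varepsilon_k\to0$. Step (S.2) itself needs no constraint qualification.

**Lemma 3.2** *Let $Y$ be nonempty and compact, and let the $g_i$, $i\in I$, be convex. Then (S.2) can be carried out whenever $\varepsilon_k>0$, and $\{x^k\}$ is bounded.*

**Proof:** The convex function $\max_{i\in I}g_i$ has a nonempty bounded level set, so all its level sets are bounded. This gives the second claim.

By the Hartman-Stampacchia theorem, the VI defined by $F_k$ and $Y$ has a solution $\bar x$. The function $\varphi(y):=F_k(\bar x)^T(y-\bar x)+\frac12\|y-\bar x\|^2$ is positive on $Y\setminus\{\bar x\}$. For $t>0$, let $y_t$ minimize $\varphi(y)+\frac t2\sum_{i\in I}g_i(y)_+^2$ over $\mathbb R^n$. The minimum is at most $0$. It follows that $y_t\to\bar x$ and $t\,g_i(y_t)_+^2\to0$ as $t\to\infty$. With $\mu_i:=t\,g_i(y_t)_+$, stationarity reads $F_k(\bar x)+y_t-\bar x+\sum_{i\in I}\mu_ia_i(y_t)=0$. Hence $(y_t,\mu)$ is admissible in (S.2) for large $t$. □

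Put $\nu_i^k:=\lambda_i^k$ for $i\in P$ and $\nu_i^k:=(\mu_i^k)_+$ for $i\in I$. In every run, (S.3) gives $\rho_k\to\infty$ or $r_k\to0$. Thus
$$\theta_k:=\min\{1/\rho_k,\ r_{k+1}\}\to0.$$
Since $\|h^P(x^{k+1})_+\|_\infty\le r_{k+1}$ and accumulation points lie in $Y$, an infeasible accumulation point forces $\rho_k\to\infty$.

**Lemma 3.3** *For every compact set $B$ there is a constant $C$ such that, whenever $x:=x^{k+1}\in B$, the vector $\nu:=\nu^{k+1}\ge0$ satisfies*
$$\Big\|F(x)+\sum_{i\in P\cup I}\nu_ia_i(x)\Big\|\le C\varepsilon_k,\tag{7}$$
$$0\le\nu_i-\rho_kh_i(x)_+\le u_i^{\max}\quad(i\in P),\tag{8}$$
$$\nu_ih_i(x)_-\le C\theta_k\quad(i\in P),\qquad\nu_ih_i(x)_-\le\varepsilon_k\quad(i\in I).\tag{9}$$

**Proof:** Only the first part of (9) is not immediate from (S.2). Let $i\in P$ and $t:=-h_i(x)>0$. Then $\nu_it=(u_i^k-\rho_kt)_+\,t\le(u_i^{\max})^2/(4\rho_k)$. Moreover, $\nu_it=\min\{\nu_i,t\}\max\{\nu_i,t\}\le Cr_{k+1}$, because $\nu_i\le u_i^{\max}$. □

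### 3.2 Convergence under a Partial EMFCQ

In this and the next subsection, $x^*$ is an accumulation point of a run, and $x^{k+1}\to x^*$ for $k\in\mathcal K$. All limits are taken along $\mathcal K$. Let
$$A:=\{i\in P\cup I\mid h_i(x^*)\ge0\}.$$
For $J\subseteq A$, let $D(J)$ be the set of limits of convergent sequences $\{d^k\}_{k\in\mathcal K}$ with
$$a_i(x^{k+1})^Td^k\le h_i(x^{k+1})_-\quad\text{for all $i\in J$ and all large $k\in\mathcal K$.}\tag{10}$$

**Proposition 3.4** *Let $J\subseteq A$, and let $\hat d\in D(J)$ satisfy $a_i(x^*)^T\hat d<0$ for all $i\in A\setminus J$.*

*(a) The sequence $\{(\nu_i^{k+1})_{i\in A\setminus J}\}_{k\in\mathcal K}$ is bounded, and each of its accumulation points $\nu^*$ satisfies*
$$\Big[F(x^*)+\sum_{i\in A\setminus J}\nu_i^*a_i(x^*)\Big]^Td\ge0\quad\forall d\in D(J).$$

*(b) If also $a_i(x^*)^T\hat d<0$ for all $i$ with $h_i(x^*)>0$, then $x^*$ is feasible.*

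**Proof:** By (9), $\nu_i^{k+1}\to0$ for $i\notin A$. Let $d^k\to d$ satisfy (10), and let $A\setminus J\subseteq S\subseteq A$. Multiply the vector in (7) by $d^k$. By (9) and (10), the terms with $i\in A\setminus S$ are bounded above by a null sequence. Therefore
$$\liminf_{k\in\mathcal K}\Big[F(x^{k+1})+\sum_{i\in S}\nu_i^{k+1}a_i(x^{k+1})\Big]^Td^k\ge0.\tag{11}$$
Take $d=\hat d$ and $S=\hat S:=\{i\in A\mid a_i(x^*)^T\hat d<0\}$. Every coefficient $a_i(x^{k+1})^Td^k$ in (11) then has a negative limit. Hence $\{\nu_i^{k+1}\}_{\mathcal K}$ is bounded for all $i\in\hat S$. Now (11) with $S=A\setminus J$ gives (a).

If $h_i(x^*)>0$, then $i\in P$ and $\rho_k\to\infty$, so $\nu_i^{k+1}\to\infty$ by (8). In the situation of (b), this contradicts $i\in\hat S$. □

Earlier conditions can be read as ways of making $D(A)$ large at a feasible point. Cone continuity, and in particular CPLD, makes the polar of $\operatorname{cone}\{a_i(x)\mid i\in A\}$ inner semicontinuous at $x^*$. Then $D(A)$ contains the linearized cone, and we recover [11, Thm. 3.10]. If the constraints are convex in $y$ and $K$ is inner semicontinuous at $x^*$, as in [14], we may take $d^k=y^k-x^{k+1}$ with $y^k\in K(x^{k+1})$ and obtain $K(x^*)-x^*\subseteq D(A)$. For nonconical constraints, Lemma 2.4 supplies the required directions without any joint condition on the constraints.

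**Theorem 3.5** *Let $x^*$ be an accumulation point of a run of Algorithm 3.1, and let $J\subseteq A$ be a set of constraints that are nonconical at $x^*$. Suppose that there is a point $\hat y\in\mathbb R^n$ with*
$$g_i(\hat y,x^*)\le0\quad(i\in J),\qquad a_i(x^*)^T(\hat y-x^*)<0\quad(i\in A\setminus J).\tag{12}$$
*Then the following statements hold.*

*(a) The point $x^*$ is feasible.*

*(b) The sequence $\{(\nu_i^{k+1})_{i\in A\setminus J}\}_{k\in\mathcal K}$ is bounded. Each of its accumulation points $\nu^*$ satisfies*
$$\Big[F(x^*)+\sum_{i\in A\setminus J}\nu_i^*a_i(x^*)\Big]^T(y-x^*)\ge0\quad\text{whenever }g_i(y,x^*)\le0\ \ \forall i\in J.$$

*(c) We have $F(x^*)^Td\ge0$ for all $d$ in the tangent cone to $K(x^*)$ at $x^*$. In particular, $x^*$ solves (1) if $K(x^*)$ is convex.*

*(d) If $J=\emptyset$ or the Guignard condition holds, then $x^*$ is a KKT point.*

**Proof:** Let $g_i(y,x^*)\le0$ for all $i\in J$. Since $h_i(x^*)\ge0$ for these $i$, Lemma 2.4 shows that the constant sequence $d^k:=y-x^*$ satisfies (10). Thus $y-x^*\in D(J)$. This applies in particular to $\hat d:=\hat y-x^*$. If $i\in J$ and $h_i(x^*)>0$, convexity gives $a_i(x^*)^T\hat d\le g_i(\hat y,x^*)-h_i(x^*)<0$. Proposition 3.4 now yields (a) and (b).

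Let $d$ be tangent to $K(x^*)$ at $x^*$. By (b), the bracket in (b) has a nonnegative product with $d$. Moreover, $a_i(x^*)^Td\le0$ for all $i\in A$, since these constraints are active by (a). This proves (c).

If $J=\emptyset$, the bracket in (b) vanishes. Under the Guignard condition, the KKT property follows from (c). □

By Gordan's theorem, (12) with $J=\emptyset$ is EMFCQ, so this case is [11, Thm. 3.2]. For $J=A$, no strict inequality remains in (12).

### 3.3 Convergence without Constraint Qualifications

The next result describes all accumulation points, including those with $K(x^*)=\emptyset$. Part (a) is essentially due to Kanzow and Steck [13, 14].

**Theorem 3.6** *Let $x^*$ be an accumulation point of a run of Algorithm 3.1, and let all $g_i(\cdot,x^*)$ be convex.*

*(a) We have $x^*\in K^\sharp(x^*)$.*

*(b) If the constraints $g_i$, $i\in A$, are nonconical at $x^*$, then $x^*$ solves the least-violation QVI (2). In particular, $x^*$ solves the QVI (1) if and only if $K(x^*)\neq\emptyset$.*

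**Proof:** (a) We know that $x^*\in Y$, and we may assume that $x^*$ is infeasible. Then $\rho_k\to\infty$, and (8) gives $\nu_i^{k+1}/\rho_k\to h_i(x^*)_+$ for $i\in P$. For $y\in Y$ and $i\in I$, convexity and (9) give
$$\nu_i^{k+1}a_i(x^{k+1})^T(y-x^{k+1})\le-\nu_i^{k+1}h_i(x^{k+1})\le\varepsilon_k.\tag{13}$$
Multiplying the vector in (7) by $(y-x^{k+1})/\rho_k$ and passing to the limit, we get
$$\sum_{i\in P}h_i(x^*)_+\,a_i(x^*)^T(y-x^*)\ge0\quad\forall y\in Y.$$
Hence $x^*$ minimizes the convex function $\frac12\|g^P(\cdot,x^*)_+\|^2$ over $Y$.

(b) By (a) and Lemma 2.5, $s(x^*)=h^P(x^*)_+$. Every $y\in K^\sharp(x^*)$ therefore satisfies $g_i(y,x^*)\le h_i(x^*)$ for all $i\in A$, and Lemma 2.4 gives $y-x^*\in D(A)$. Proposition 3.4(a) with $J=A$ and $\hat d=0$ yields $F(x^*)^T(y-x^*)\ge0$. The last claim follows because $K^\sharp(x^*)=K(x^*)$ when $K(x^*)\ne\emptyset$. □

Example 3.9 in the preprint version of [11] reports an infeasible limit $(0,-1)^T$ with nonempty constraint set, which would contradict (a). However, the stationarity equation of the subproblem at that point forces $\mu_2=1-\rho_k<0$, so it is not a KKT point of the subproblem.

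**Example 3.7** Let $Y=[-1,1]^3$, described by its linear bounds, and let
$$g_{1,2}(y,x):=\big(y_1\mp(1+x_2^2)\big)^2+y_2^2-1.$$
These constraints are generated by a convex quadratic function. Put $Z:=\{0\}\times\{0\}\times[-1,1]$. Then $K(x)=Z$ if $x_2=0$, and $K(x)=\emptyset$ otherwise. Moreover,
$$\|g^P(y,x)_+\|^2\ge\tfrac12(g_1+g_2)^2=2\big(y_1^2+y_2^2+(1+x_2^2)^2-1\big)^2,$$
with equality on $Z$. Hence $K^\sharp(x)=Z$ for all $x$. By Theorem 3.6, for every continuous $F$, all accumulation points lie in $Z$ and solve the QVI. Runs and accumulation points exist by Lemma 3.2.

If $F_2$ has no zero on $Z$, the QVI has no KKT point, so no theorem based on a constraint qualification can give this conclusion. Also, $K$ is not inner semicontinuous at any feasible point, so the Mosco continuity assumed in [14] fails. ♢

### 3.4 Necessity of Nonconicality

Not every smooth convex function is nonconical. Let $q$ be the squared distance to the cone $\{z\in\mathbb R^3\mid z_3\ge\|(z_1,z_2)\|\}$, and take $z=(1,0,1)^T$ and $d=-z/2$. For small $t>0$, the gradient at $(\cos t,\sin t,1-t)^T$ is a positive multiple of $(\cos t,\sin t,-1)^T$, whose product with $d$ is positive. We now show that no such function can be added to our class.

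**Theorem 3.8** *Let $\mathcal Q$ be a family of convex $C^1$ functions, each defined on some $\mathbb R^{n'}$, that contains all affine functions. Consider all QVIs whose constraints are generated by members of $\mathcal Q$. The following statements are equivalent.*

*(a) Every $q\in\mathcal Q$ is nonconical.*

*(b) For each such QVI, every accumulation point $x^*$ of a run with $K(x^*)\ne\emptyset$ is a solution.*

*(c) For each such QVI, every feasible accumulation point of a run that satisfies the error bound (3) is a KKT point.*

*(d) Each such QVI with $Y$ nonempty and compact and $K(x)\ne\emptyset$ for all $x\in Y$ has a solution.*

**Proof:** Assume (a). Then (b) follows from Lemma 2.3 and Theorem 3.6, and (c) from Theorem 3.5(d) with $J=A$ and $\hat y=x^*$. In the setting of (d), Lemma 3.2 shows that the algorithm with $0<\varepsilon_k\to0$ either stops at a KKT point or produces a bounded run. Hence (b) gives (d).

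Now let $q\in\mathcal Q$ fail to be nonconical. We construct one QVI that violates (b), (c) and (d). There are a segment $[z,z+d]$ on which $q$ is constant and points $w^j$, $j\ge0$, with
$$\nabla q(w^j)^Td>0,\qquad\|w^j-z\|\le16^{-j}.$$
Choose a smooth function $\psi$ with compact support in $(3/4,3)$ and $\psi=1$ on $[1,2]$. Define
$$c(t):=z+\sum_{j\ge0}\psi(4^jt)(w^j-z),\qquad t\in\mathbb R.$$
The summands have disjoint supports and derivatives of size $O(4^{-j})$. Thus $c$ is $C^1$, and $c(t)=z$ for $t\le0$. Since $c=w^j$ on $[4^{-j},2\cdot4^{-j}]$, for each $t\in(0,1]$ at least one of $c(t)$ and $c(2t)$ is among the $w^j$.

Take $n=1$, $Y=[-1,1]$, $F(x)=x+1$, and the four constraints
$$g_{\sigma,\kappa}(y,x):=q\big(c(\kappa\sigma x)+\tfrac12(1+\sigma y)d\big)-q\big(c(\kappa\sigma x)\big),\qquad\sigma\in\{-1,1\},\ \kappa\in\{1,2\}.$$
They are generated by $q$. Let $x\in Y$. If $\sigma x\le0$, both functions $g_{\sigma,\kappa}(\cdot,x)$ vanish on $Y$. If $\sigma x>0$, both vanish at $y=-\sigma$. For at least one $\kappa$ and some $j$, we then also have
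$$g_{\sigma,\kappa}(y,x)\ge\tfrac12(1+\sigma y)\nabla q(w^j)^Td>0\quad\forall y\in Y\setminus\{-\sigma\}.$$
Consequently, $K(0)=[-1,1]$ and $K(x)=\{-\operatorname{sign}x\}$ for $x\in Y\setminus\{0\}$.

The only feasible point is $0$, and it is not a solution because $F(0)=1$. So (d) fails, and there is no KKT point. Bounded runs exist by Lemma 3.2, and by Theorem 3.6(a) each of them converges to $0$. Since $0$ is interior to $K(0)$, the error bound (3) holds there. Hence (b) and (c) fail as well. □

## 4 Rate of Convergence

We now prove a nonasymptotic counterpart of Theorem 3.6 under the following assumption, which holds throughout this section.

**Assumption 4.1** *The set $Y$ is nonempty and compact, and $\varepsilon_0\le1$. Each constraint $g_i$ is generated, with a matrix $M_i$, by a convex function $q_i$ that is analytic on the whole space.*

The function $F$ and the functions $c,b$ in (4) are merely continuous, and $K(x)$ may be empty.

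### 4.1 Auxiliary Estimates

All iterates $x^{k+1}$ lie in the compact convex set $B:=\{y\mid g_i(y)\le1\ (i\in I)\}$. Let $\Lambda>0$ bound all $\|\nabla_yg_i\|$ on $B\times B$. Define the subspaces
$$L_i:=\{v\in\mathbb R^n\mid\nabla q_i(w)^TM_iv=0\ \ \forall w\}.$$
The function $g_i(\cdot,x)$ is invariant under translations by $L_i$. For $v\notin L_i$, the analytic function $t\mapsto g_i(y+tv,x)$ is nonconstant by (5), so one of its derivatives at $0$ is nonzero. These derivatives are continuous in $(x,y,v)$. By compactness, there is a least integer $p_i\ge1$ such that, for all $x,y\in B$ and all unit vectors $v\perp L_i$, one of the first $p_i$ derivatives is nonzero. We put
$$N:=\text{the product of the $\min\{n,m+l\}$ largest numbers }p_i.$$
Affine constraints have $p_i=1$. If all $q_i$ are polynomials of degree at most $p$, then $p_i\le p$ and $N\le p^n$.

**Lemma 4.2** *There is $\alpha>0$ such that, for all $i$ and all $x,y,z\in B$,*
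$$\nabla_yg_i(y,x)^T(z-y)\le2\big[g_i(z,x)-g_i(y,x)\big]_+-\alpha\operatorname{dist}(z-y,L_i)^{p_i}.$$

**Proof:** We may assume $\sigma:=\operatorname{dist}(z-y,L_i)>0$. Write $z-y\in\sigma v+L_i$ with a unit vector $v\perp L_i$, and put $\varphi(t):=g_i(y+tv,x)-g_i(y,x)$. We have to bound $E:=2\varphi(\sigma)_+-\sigma\varphi'(0)$ from below. Convexity gives $E\ge\varphi(\sigma)_+$ and
$$-E\le\min\{0,\sigma\varphi'(0)\}\le\varphi(t)\le\varphi(\sigma)_+\le E\qquad(0\le t\le\sigma).$$

Uniformly in $(x,y,v)$ and $t\in[0,1]$, we have $\varphi(t)=\sum_{j=1}^{p_i}\beta_jt^j+O(t^{p_i+1})$, where $\max_j|\beta_j|$ is bounded away from zero. By the equivalence of norms on polynomials of degree at most $p_i$, the maximal modulus of this sum on $[0,t]$ is at least $C^{-1}\max_j|\beta_j|t^j$. Hence there are uniform constants $\alpha_1,t_0>0$ with $\max_{[0,t]}|\varphi|\ge\alpha_1t^{p_i}$ for $t\le t_0$. It follows that $E\ge\alpha_1\min\{\sigma,t_0\}^{p_i}$. This proves the claim, because $\sigma\le\operatorname{diam}B$. □

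The multipliers may be unbounded, so a small error in an inequality $a_i(x)^Td\le0$ cannot be tolerated. The next lemma removes such errors by changing the direction slightly.

**Lemma 4.3** *There is a constant $C$ with the following property. For all $x,y,z\in B$ and $\delta>0$, there is a vector $d$ with $\|d\|\le\|z-y\|$ and $\|d-(z-y)\|\le C\delta^{1/N}$ such that each $i\in P\cup I$ satisfies*
$$d\in L_i\qquad\text{or}\qquad\nabla_yg_i(y,x)^Td<2\big[g_i(z,x)-g_i(y,x)\big]_+-2\delta.\tag{14}$$

**Proof:** For $\delta\ge1$, take $d=0$. Let $\delta<1$ and $w:=z-y$. We construct subspaces $V_0:=\mathbb R^n\supset V_1\supset\cdots$. Let $d_j$ be the orthogonal projection of $w$ onto $V_j$, and let $\eta_j:=\|w-d_j\|$, so that $\eta_0=0$.

If $d_j$ satisfies (14) for all $i$, we stop and take $d:=d_j$. Otherwise, we choose an index $i$ for which both alternatives fail and set $V_{j+1}:=V_j\cap L_i$. We have $\nabla_yg_i(y,x)^Td_j\le\nabla_yg_i(y,x)^Tw+\Lambda\eta_j$. Lemma 4.2 and the failure of the second alternative therefore give
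$$\alpha\operatorname{dist}(w,L_i)^{p_i}\le2\delta+\Lambda\eta_j.$$
Any two subspaces satisfy $\operatorname{dist}(w,V\cap L)\le C(\operatorname{dist}(w,V)+\operatorname{dist}(w,L))$, and only finitely many pairs can occur here. Since $\delta+\eta_j\le1+\operatorname{diam}B$, we obtain
$$\delta+\eta_{j+1}\le C(\delta+\eta_j)^{1/p_i}.\tag{15}$$

As $d_j\notin L_i$, the dimension drops in each step, so there are at most $n$ steps. No index is chosen twice, because all later vectors lie in $L_i$. The product of the numbers $p_i$ used is thus at most $N$. Iterating (15) gives $\|d-w\|\le C\delta^{1/N}$. □

We also need a Hölder error bound. For a fixed system of convex polynomials of degree $p$, the exponent $1/p^n$ is obtained in [10], which answers a question of Borwein, Li and Yao [6]. We include a proof because our constant must be independent of $x$ and of the right-hand side.

**Lemma 4.4** *There is a constant $C$ with the following property. Let $x,z\in B$ and $s\in\mathbb R^m$, and let $S:=\{y\in Y\mid g^P(y,x)\le s\}$ be nonempty. If $z$ violates each of the $m+l$ inequalities defining $S$ by at most $\delta\ge0$, then $\operatorname{dist}(z,S)\le C\delta^{1/N}$.*

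**Proof:** Assume $\delta>0$. Let $y$ be the projection of $z$ onto $S$, and take $d$ from Lemma 4.3. If inequality $i$ is active at $y$, then $g_i(z,x)-g_i(y,x)\le\delta$. By (14), either $d\in L_i$ or $\nabla_yg_i(y,x)^Td<0$. Hence $y+td\in S$ for small $t>0$, which implies $(z-y)^Td\le0$. Therefore $\|z-y\|\le\|z-y-d\|\le C\delta^{1/N}$. □

### 4.2 The Residual Estimate

We measure the quality of a point by
$$R(x):=\operatorname{dist}(x,K^\sharp(x))+\max_{y\in K^\sharp(x)}\big[F(x)^T(x-y)\big]_+.$$
Thus $R(x)=0$ if and only if $x$ solves (2). If $K(x)\ne\emptyset$, the two terms are the distance to $K(x)$ and the positive part of the usual gap function of (1).

**Theorem 4.5** *Under Assumption 4.1, there is a constant $C$, depending only on the problem data, $u^{\max}$ and $\rho_0$, such that every iteration of Algorithm 3.1 satisfies*
$$R(x^{k+1})\le C\Big(\min\big\{\rho_k^{-1/(2N-1)},\ r_{k+1}^{1/N}\big\}+\varepsilon_k+\xi_k^{1/(2N)}\Big),$$
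*where $\xi_k:=\operatorname{dist}(x^{k+1},Y)\le C\varepsilon_k^{1/N}$. In particular, $R(x^k)\to0$ for every run.*

**Proof:** Write $x,\nu,r$ for $x^{k+1},\nu^{k+1},r_{k+1}$, and drop the index $k$ from $\rho,\varepsilon,\theta,\xi$. The bound on $\xi$ is Lemma 4.4 with a right-hand side so large that $S=Y$. Put
$$v:=h^P(x)_+,\qquad s:=s(x),\qquad\delta:=\|v-s\|+\Lambda\xi.$$

*Step 1: The distance.* We have $h_i(x)\le s_i+\delta$ for $i\in P$ and $h_i(x)\le\Lambda\xi\le\delta$ for $i\in I$. Lemmas 2.5 and 4.4 give
$$\operatorname{dist}(x,K^\sharp(x))\le C\delta^{1/N}.\tag{16}$$

*Step 2: The gap.* Let $y\in K^\sharp(x)$. Then $g_i(y,x)-h_i(x)\le\delta+h_i(x)_-$ for all $i$. Lemma 4.3, applied to the triple $(x,x,y)$, gives a vector $d$ with $\|d\|\le\operatorname{diam}B$,
$$\|d-(y-x)\|\le C\delta^{1/N},\qquad a_i(x)^Td\le2h_i(x)_-\quad\forall i.$$
If $\delta=0$, the vector $d=y-x$ has these properties by convexity. Now (7) and (9) imply $F(x)^Td\ge-C(\varepsilon+\theta)$. Together with (16), this shows
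$$R(x)\le C\big(\delta^{1/N}+\varepsilon+\theta\big).\tag{17}$$

*Step 3: Two bounds on $\delta$.* Let $\bar x$ be the projection of $x$ onto $Y$, and let $\bar v:=g^P(\bar x,x)_+$. Then $\|\bar v-v\|\le C\xi$ and $\|s\|\le\|\bar v\|\le C$. Since $\|v\|_\infty\le r$, we get the first bound
$$\delta\le C(r+\xi).\tag{18}$$
Further, (6) gives $s^T(v-s)\ge-C\xi$, and hence
$$\|v-s\|^2\le v^T(v-s)+C\xi.$$

Let $y$ be the projection of $x$ onto $K^\sharp(x)$. Convexity gives $a_i(x)^T(x-y)\ge h_i(x)-s_i$ for $i\in P$, and we have $v_ih_i(x)=v_i^2$. By (7) and (8), the vector $\rho\sum_{i\in P}v_ia_i(x)+\sum_{i\in I}\nu_ia_i(x)$ has norm at most $C$. Using (13) for the second sum, we obtain
$$\rho\,v^T(v-s)\le\rho\sum_{i\in P}v_i\,a_i(x)^T(x-y)\le C\|x-y\|+l\varepsilon.$$
With (16) and the boundedness of $\xi$, it follows that
$$\delta^2\le C\big(\delta^{1/N}/\rho+\varepsilon/\rho+\xi\big).$$
Considering the largest of the three terms on the right, we get the second bound
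$$\delta^{1/N}\le C\big(\rho^{-1/(2N-1)}+(\varepsilon/\rho)^{1/(2N)}+\xi^{1/(2N)}\big).\tag{19}$$

*Step 4: Conclusion.* Young's inequality gives $(\varepsilon/\rho)^{1/(2N)}\le\varepsilon+\rho^{-1/(2N-1)}$. Since $\theta\le1/\rho_0$, we also have $\theta\le C\min\{\rho^{-1/(2N-1)},r^{1/N}\}$. Inserting the better of (18) and (19) into (17) proves the estimate. Its right-hand side tends to zero in every run, because $\theta_k\to0$ and $\varepsilon_k\to0$. □

The counting argument of Birgin and Martínez [4] now gives a complexity bound.

**Corollary 4.6** *Under Assumption 4.1, there is $c_0>0$ with the following property. If $\eta\in(0,\frac12]$ and $\varepsilon_k\le c_0\eta^{2N^2}$ for all $k$, then Algorithm 3.1 finds a point with $R(x)\le\eta$ within $O(\log^2(1/\eta))$ iterations, using penalty parameters of size $O(\eta^{-(2N-1)})$.*

**Proof:** For small $c_0$, the terms with $\varepsilon_k$ and $\xi_k$ in Theorem 4.5 contribute at most $\eta/2$. Thus $R(x^{k+1})>\eta$ implies $\rho_k\le C\eta^{-(2N-1)}$ and $r_{k+1}\ge\eta^N/C$. The first inequality allows $O(\log(1/\eta))$ increases of the penalty parameter. Since $r_{k+1}\le\|h^P(x^{k+1})\|_\infty\le C$, the second allows $O(\log(1/\eta))$ consecutive iterations without an increase. □

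The last example shows that the exponent of $\rho_k$ cannot be improved. It uses the constraint chain of [6, Ex. 3.1].

**Example 4.7** Let $p_1,\dots,p_n\ge2$ be even, let $Y=[-1,1]^n$ be described by its linear bounds, and put
$$F\equiv(0,\dots,0,-1)^T,\qquad g_1(y,x):=y_1^{p_1},\qquad g_i(y,x):=y_i^{p_i}-y_{i-1}\quad(2\le i\le n).$$
Then $K(x)=\{0\}$, $R(x)\ge\|x\|$ and $N=p_1\cdots p_n$. Let the subproblems be solved exactly, with arbitrary $u^k\in[0,u^{\max}]$. By Theorem 4.5, $x^k\to0$. The last stationarity equation eventually reads $\lambda_n^kp_n(x_n^k)^{p_n-1}=1$. Hence $\lambda_n^k\to\infty$, and so $\rho_k\to\infty$.

The point $x^{k+1}$ minimizes
$$\Phi(y):=-y_n+\frac1{2\rho_k}\Big(\|(u^k+\rho_kh^P(y))_+\|^2-\|u^k\|^2\Big)$$
over $Y$. For $\rho_k\ge1$, put $t:=\rho_k^{-1/(2N-1)}$ and compare with the point given by $y_n=t$ and $y_{i-1}=y_i^{p_i}$. This yields
$$-x_n^{k+1}-\tfrac12\|u^k\|^2t^{2N-1}\le\Phi(x^{k+1})\le\Phi(y)=-\tfrac t2+u_1^kt^N.$$
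Since $N\ge2$, we get $R(x^{k+1})\ge x_n^{k+1}\ge\frac14\rho_k^{-1/(2N-1)}$ for all large $k$. ♢

## 5 Final Remarks

For nonconical constraints, the multiplier-penalty method produces solutions under the necessary condition $K(x^*)\ne\emptyset$ alone. A constraint qualification is needed only to attach multipliers to the solution, and the Guignard condition is enough for that. Theorem 3.8 answers the error bound question of [11] for convex constraints of the form (4), when the error bound is understood as (3). It does not address error bounds that are uniform in the parameter $x$.

As in [11], we have not bounded the work needed for the subproblems, which may be nonmonotone, so Corollary 4.6 counts outer iterations only. We also do not claim that the exponent of $\xi_k$ in Theorem 4.5 is optimal. This term disappears when the subproblem solver keeps its iterates in $Y$.
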